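\documentclass[aps,pre,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\cal F}}
\newcommand{\Ov}{\hat{\rm O}}
\newcommand{\R}{{\rm R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Random supervising is optimal up to a universal factor\\
for homogeneous ferromagnetic Ising images}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An image drawn from an Ising ferromagnet is observed through symmetric
noise, after which the true values of a fraction $\rho$ of its pixels may
be requested. Each request may depend on the noisy image and on all earlier
answers. We prove that for a homogeneous (vertex-transitive) ferromagnet no
such strategy achieves more than $10$ times the overlap given by uniformly
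random requests. For the quadratic overlap the factor is $3$, and a weighted
form of this bound holds on every graph with non-negative fields. The
constants do not depend on size, dimension, interaction range, temperature
or noise, so they hold at critical points. For nearest-neighbour lattices of
any dimension $d\ge2$, in zero field and at or above the critical
temperature, we determine the optimal quadratic overlap up to constants in
terms of the two-point function. For the infinite square lattice with error
probability $\epsilon$, coupling $J_c\le J\le J_c+1$, field $0\le h_f\le1$
and $0<t=\rho+(1-2\epsilon)^2\le1$, the optimal overlap is of order
$t^{1/14}+(J-J_c)^{1/8}+h_f^{1/15}$. Thus an active choice of pixels cannot
change the critical exponents of the overlap.
\end{abstract}

\maketitle

\section{Introduction}

The Ising ferromagnet is the standard prior for black-and-white images
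\cite{geman}. Given a noisy copy of such an image, the Bayesian estimate of
a pixel is the sign of its posterior mean. In active restoration one may
also pay for the true values of a few pixels, chosen in the light of what
has already been seen. Two questions arise: which pixels should be
requested, and how well can the image then be restored?

Xie, Deng, Deng and Allahverdyan \cite{xie} answered both questions for the
mean-field model and compared several rules numerically on the square
lattice. They left the optimal strategy for two-dimensional images open, and
they singled out the critical regime as the main difficulty. There the
mean-field solution is no guide, and one cannot assume the sub-modularity on
which the usual guarantees rest.

The general theory does not resolve this difficulty. Optimal selection of
observations is computationally hard even on polytrees \cite{krause}.
Constant-factor guarantees are known under adaptive sub-modularity
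\cite{golovin}, and adaptive selection gains only a constant factor for
sub-modular functions of independent variables \cite{asadpour}. For
piecewise constant images, in contrast, active sampling can improve the
exponent of the error \cite{castro}. For Ising models, reconstruction from a
prescribed set of spins has been studied on trees \cite{ekps} and, for
global observables, on critical lattices \cite{galicza}. Passive noisy
observation of critical configurations is the subject of
\cite{nahum,planted}. These works on Ising models do not treat requests that
depend on earlier answers.

Here we answer both questions up to constant factors, allowing fully
sequential strategies. For every homogeneous ferromagnet, random supervising
followed by Bayesian estimation achieves at least one third of the optimal
quadratic overlap (Theorem \ref{th1}) and one tenth of the optimal overlap
(Theorem \ref{th2}). On an arbitrary graph the first bound holds when pixels
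are weighted by their request probabilities. On $\mathbb Z^d$, in zero field
and for $J\le J_c$, the optimal quadratic overlap is comparable to an
explicit expression in the two-point function (Theorem \ref{th3}). This
includes the critical point in $d=3$, with no scaling hypothesis. On the
square lattice we find the order of the optimal overlap on both sides of the
transition, allowing a magnetic field for $J\ge J_c$ (Theorem \ref{th4}).

The idea of the proof is as follows. A sequential strategy can look for
pixels whose posterior susceptibility is unusually large, and such pixels
may exist. We give the strategy an extra random sample for free. This sample
already fixes the collective modes of the image fairly well. Since the
surprises in later answers are mutually orthogonal, they cannot all be
strongly correlated with the small uncertainty left in those modes. This
bounds the \emph{total} susceptibility of the requested pixels, however they
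were found. The inequality of Ding, Song and Sun \cite{dss} turns that bound
into a bound on the overlap.

Several ingredients have known antecedents. The inequality of \cite{dss} was
used to control covariances in random fields by Bauerschmidt and Dagallier
\cite{bd}. Revealing a random sample to suppress correlations is the pinning
method \cite{montanari}, and the martingale description of successive
observations is that of localization schemes \cite{chen}. Correlating a
function with the sum of the queried variables is an idea of O'Donnell and
Servedio \cite{os} for independent bits. The use of request probabilities
follows Schramm and Steif \cite{ss}. Our lower bounds come from linear
estimators, as in \cite{ekps}.

Section \ref{gen} defines the problem and describes the response of the
posterior to a measurement. Section \ref{main} compares active and random
supervising. Section \ref{lat} treats lattices of any dimension, and section
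\ref{sq} the square lattice. The last section summarizes the results and
their limitations. The Appendix states the known facts (A1)--(A7) that are
used in the proofs.

\section{General formulation of supervised restoration}
\label{gen}

\subsection{Ising prior and noise}

The image $\x=(x_1,\dots,x_N)$, $x_i=\pm1$, has probability
\begin{equation}
P(\x)\propto\exp\Big[\sum_{i<j}J_{ij}x_ix_j+\sum_i b_ix_i\Big],
\qquad J_{ij}\ge0,\quad b_i\ge0 .
\label{prior}
\end{equation}
We write $G_{ij}=\la x_ix_j\ra\ge0$ for its untruncated two-point function.
The model is \emph{homogeneous} if the permutations of pixels that preserve
all couplings and fields act transitively. The field is then a constant
$b_i=h_f$. Every translation-invariant ferromagnet on a periodic lattice is
homogeneous.

The noisy image $\y$ is obtained by flipping each pixel independently with
probability $0<\epsilon\le1/2$:
\begin{equation}
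P(\y|\x)\propto e^{h\sum_ix_iy_i},\qquad \theta\equiv\tanh h=1-2\epsilon .
\end{equation}
The value $\theta=0$ means that the noisy image carries no information.

\subsection{Strategies and overlaps}

A \emph{strategy} sees $\y$ and then requests distinct pixels one at a time.
Each choice, and the decision to stop, may depend on $\y$, on earlier
answers and on independent auxiliary randomness. Put $n_i=1$ if pixel $i$ is
requested and $n_i=0$ otherwise. The strategy has budget $\rho$ if
$\E\sum_in_i\le\rho N$. The strategies of \cite{xie}, which choose all
pixels at once from $\y$, are a special case.

Let $m_i$ be the posterior mean of $x_i$ when the strategy stops. Define
\begin{equation}
\Ov=\frac1N\sum_i\E|m_i|,\qquad q=\frac1N\sum_i\E\, m_i^2,
\qquad \Ov^2\le q\le\Ov .
\label{over}
\end{equation}
The overlap $\Ov$ is the largest attainable mean of
$N^{-1}\sum_ix_i\hat x_i$ over estimates $\hat x_i\in[-1,1]$. The quadratic
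overlap $q$ is one minus the minimal mean-square error. By Jensen's
inequality, additional information cannot decrease $\E|m_i|$ or $\E m_i^2$.
We count all pixels in (\ref{over}). If exactly $\rho N$ are requested, the
overlap on the remaining ones, which is used in \cite{xie}, equals
$(\Ov-\rho)/(1-\rho)$.

We denote by $\Ov_*$ and $q_*$ the suprema over all strategies with budget
$\rho$. A \emph{random sample} with densities $\rho_i$ reveals each $x_i$
with probability $\rho_i$, independently of everything else. We write
$\nu_i\in\{0,1\}$ for its indicators. \emph{Random supervising} observes
$\y$ and a random sample. Its posterior means are $m_i^\R$, and for
$\rho_i\equiv\rho$ its overlaps are $\Ov_\R$ and $q_\R$.

In a homogeneous model we may apply a uniformly random symmetry before
running a strategy. This leaves (\ref{over}) unchanged and makes all
$\E n_i$ equal. Hence in homogeneous models we always assume
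\begin{equation}
\E\, n_i\le\rho\quad\hbox{for every } i .
\label{fair}
\end{equation}

\subsection{Response to a sequence of measurements}

We shall give a strategy extra information, which it ignores when choosing
its requests. This keeps the $\E n_i$ fixed and can only increase the
overlaps. Accordingly, consider $\sigma$-fields
$\F_0\subset\dots\subset\F_{2N}$. The initial information $\F_0$ consists of
auxiliary randomness independent of $(\x,\y)$, the values of $\x$ on a set
determined by that randomness, and possibly the whole of $\y$. At step $k$ a
pixel $v_k$, determined by $\F_{k-1}$, is measured: we read either $x_{v_k}$
or a previously unread $y_{v_k}$. Idle steps are allowed and contribute zero
to all sums below. Put
\begin{equation}
m_i^k=\E[x_i|\F_k],\qquad \eta_k=m_{v_k}^k-m_{v_k}^{k-1},\qquad
\Delta_i=m_i^{2N}-m_i^0,\qquad I_v=\sum_{k:\,v_k=v}\eta_k .
\end{equation}
We call $I_v$ the \emph{innovation} at $v$, and $p_v=\E I_v^2$ the
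\emph{load} at $v$.

\begin{lemma}
\label{resp}
There are $\F_{k-1}$-measurable numbers $\beta_{ik}$ such that
\begin{equation}
m_i^k-m_i^{k-1}=\beta_{ik}\eta_k,\qquad 0\le\beta_{ik}\le G_{iv_k}.
\label{beta}
\end{equation}
Moreover, $\E I_uI_v=0$ for $u\ne v$, and
\begin{equation}
p_v=\E\sum_{k:\,v_k=v}\eta_k^2,\qquad
\E\Delta_i^2=\E\sum_k\beta_{ik}^2\eta_k^2,\qquad
\E\Delta_iI_v=\E\sum_{k:\,v_k=v}\beta_{ik}\eta_k^2 .
\label{iso}
\end{equation}
When $x_{v_k}$ is read,
$\E[\eta_k^2|\F_{k-1}]=\E[\,|\eta_k|\,|\F_{k-1}]\le1$. When $y_{v_k}$ is
read, $\E[\eta_k^2|\F_{k-1}]\le\theta^2$.
\end{lemma}

\begin{proof}
Every choice depends only on data already seen. Hence the likelihood of a
history is a product of single-pixel functions of $\x$. The posterior given
$\F_{k-1}$ is therefore an Ising measure with couplings $J_{ij}$ and fields
in $[-\infty,\infty]$.

Let $v=v_k$. If $x_v$ is already known, the posterior does not change and we
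put $\beta_{ik}=0$. Otherwise write
$\E[x_i|\F_{k-1},x_v]=a_{ik}+\beta_{ik}x_v$, which is possible because $x_v$
takes two values. The new datum depends on $\x$ only through $x_v$, so
$\E[x_i|\F_k,x_v]$ is the same function. Averaging over $x_v$ gives the
identity in (\ref{beta}). By (A1), $\beta_{ik}$ lies between $0$ and the
zero-field correlation of $x_i$ and $x_v$, which is at most $G_{iv}$ by the
Griffiths inequality. The $\eta_k$ are martingale differences, and this gives
(\ref{iso}) and the orthogonality of the $I_v$.

Finally put $m=m_v^{k-1}$. For an exact reading both conditional moments
equal $1-m^2$. For a noisy reading the conditional variance of $\eta_k$ is
${\rm Cov}(x_v,y_v)^2/{\rm Var}(y_v)
=\theta^2(1-m^2)^2/(1-\theta^2m^2)\le\theta^2$.
\end{proof}

Thus the requests of a strategy contribute at most $\E n_v$ to the load at
$v$. Reading the noisy image pixel by pixel contributes at most $\theta^2$.

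\section{Active versus random supervising}
\label{main}

\subsection{The quadratic overlap}

\begin{theorem}
\label{th1}
Consider any prior (\ref{prior}), any noise level and any strategy.

(a) Suppose that $\E n_i\le\rho_i$ for all $i$, where $0<\rho_i\le1$. Then
random supervising with densities $\rho_i$ satisfies
\begin{equation}
\sum_i\rho_i\,\E\, m_i^2\le3\sum_i\rho_i\,\E\,(m_i^\R)^2 .
\end{equation}
In particular, $q_\R\le q_*\le3q_\R$ in every homogeneous model.

(b) Suppose that $h>0$ and $\E n_i\le\rho\le\sinh^2h$ for all $i$. Let $q_0$
be the quadratic overlap without supervising. Then
\begin{equation}
q\le\Big(1+\frac{2\sqrt\rho}{\sinh h}\Big)\,q_0 .
\end{equation}
In a homogeneous model this bounds $q_*$.
\end{theorem}

Both parts follow from one estimate.

\begin{lemma}
\label{spec}
Let $\kappa_i>0$ and $s_i=\sqrt{\kappa_i}\,x_i$. Suppose that there are
$\F_0$-measurable variables $z_i$ which, given $\x$, are independent with
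means $s_i$ and variances at most $1$. Suppose also that
$p_v\le\alpha^2\kappa_v$ for all $v$, where $0\le\alpha\le1$. Then
\begin{equation}
\sum_i\kappa_i\,\E\Delta_i^2\le2\alpha\sum_i\kappa_i\,\E\,(m_i^0)^2 .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $K_{ij}=\E s_is_j=\sqrt{\kappa_i\kappa_j}\,G_{ij}$ has orthonormal
eigenvectors $e_a$ and eigenvalues $\lambda_a\ge0$. Let $r_a$ be the minimal
mean-square error of estimating $e_a\cdot s$ from $\F_0$. The estimate
$\lambda_a(1+\lambda_a)^{-1}e_a\cdot z$ shows that
\begin{equation}
r_a\le\frac{\lambda_a+\lambda_a^2}{(1+\lambda_a)^2}
=\frac{\lambda_a}{1+\lambda_a},\qquad\hbox{so that}\qquad
\sum_i\kappa_i\E(m_i^0)^2=\sum_a(\lambda_a-r_a)
\ge\sum_a\frac{\lambda_a^2}{1+\lambda_a}.
\label{wiener}
\end{equation}

Put $X_i=\sqrt{\kappa_i}\,\Delta_i$, $Y_v=I_v/\sqrt{\kappa_v}$ and
$g_a=\E(e_a\cdot X)^2$. The quantity to be bounded is
$\Gamma=\sum_ag_a$. The vector $X$ is the conditional expectation of
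$s-\E[s|\F_0]$ given $\F_{2N}$, so $g_a\le r_a$. The $Y_v$ are orthogonal
with second moments at most $\alpha^2$, so $\E(e_a\cdot Y)^2\le\alpha^2$.
Using $\beta_{ik}^2\le G_{iv_k}\beta_{ik}$ in (\ref{iso}), and then the
Cauchy--Schwarz inequality, we get
\begin{equation}
\Gamma\le\sum_{i,v}\kappa_iG_{iv}\,\E\Delta_iI_v
=\E\,[X\cdot KY]
=\sum_a\lambda_a\,\E\,[(e_a\cdot X)(e_a\cdot Y)]
\le\alpha\sum_a\lambda_a\sqrt{g_a}.
\label{key}
\end{equation}
Hence $\Gamma=2\Gamma-\Gamma\le\sum_a(2\alpha\lambda_a\sqrt{g_a}-g_a)$. By
the inequality of arithmetic and geometric means,
$2\alpha\lambda\sqrt g\le\alpha^2\lambda^2/(1+\alpha\lambda)
+(1+\alpha\lambda)g$. Therefore
\begin{equation}
\Gamma\le\sum_a\Big[\frac{\alpha^2\lambda_a^2}{1+\alpha\lambda_a}
+\alpha\lambda_ag_a\Big]\le2\alpha\sum_a\frac{\lambda_a^2}{1+\lambda_a},
\end{equation}
because $\alpha/(1+\alpha\lambda)\le1/(1+\lambda)$ and
$g_a\le\lambda_a/(1+\lambda_a)$. Now apply (\ref{wiener}).
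\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
In both parts the measurements are the requests of the strategy. Thus
$p_v\le\E n_v$ and $\E m_i^2\le\E(m_i^0)^2+\E\Delta_i^2$.

For (a), let $\F_0$ contain $\y$, the randomness of the strategy and an
independent random sample with densities $\rho_i$. Then $m_i^0=m_i^\R$. Apply
Lemma \ref{spec} with $\kappa_i=\rho_i$, $\alpha=1$ and
$z_i=\nu_ix_i/\sqrt{\rho_i}$, whose conditional variance is $1-\rho_i$.

For (b), omit the random sample. Take $\kappa_i=\sinh^2h$,
$\alpha=\sqrt\rho/\sinh h$ and $z_i=y_i\cosh h$, whose conditional variance
is $1$. The statements on homogeneous models follow from (\ref{fair}).
\end{proof}

The factor $3$ cannot be replaced by $1$. Take $N$ pixels with equal and very
large couplings, $h_f=\theta=0$ and $\rho=1/N$. One request reveals
essentially the whole image, whereas the random sample is empty with
probability close to $1/e$. So the best universal factor lies between
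$e/(e-1)$ and $3$.

\subsection{A sum rule for the requested pixels}

The overlap $\Ov$ can be much smaller than $\sqrt q$, so it needs a separate
argument. We first give a real-space version of (\ref{key}). Write
$a_+=\max(a,0)$.

\begin{lemma}
\label{sumrule}
Suppose that $\F_0$ contains a random sample of uniform density $s>0$, and
that $p_v\le s$ for all $v$. For each $i$ fix a set $D_i$ of pixels, and put
$\Delta_i^D=\sum_{k:\,v_k\in D_i}\beta_{ik}\eta_k$. Then for every
$\delta\ge0$
\begin{equation}
\sum_i\E(\Delta_i^D)^2\le2\delta N
+s\sum_i\sum_{v\in D_i}(G_{iv}-\delta)_+^2 .
\label{trunc}
\end{equation}
\end{lemma}

\begin{proof}
The $\F_0$-measurable estimate $s^{-1}\sum_i\nu_ix_i$ of $\sum_ix_i$ has
mean-square error at most $N/s$. Hence $\E(\sum_i\Delta_i)^2\le N/s$. By
orthogonality, $\E(\sum_vI_v)^2\le sN$. Now (\ref{iso}) and the
Cauchy--Schwarz inequality give the sum rule
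\begin{equation}
\E\sum_k\sum_i\beta_{ik}\eta_k^2
=\E\Big[\sum_i\Delta_i\sum_vI_v\Big]\le N .
\label{rule}
\end{equation}
For $0\le\beta\le G$ we have
$\beta^2\le(\beta-\delta)_+^2+2\delta\beta\le(G-\delta)_+^2+2\delta\beta$.
Insert this into
$\E(\Delta_i^D)^2=\E\sum_{k:\,v_k\in D_i}\beta_{ik}^2\eta_k^2$, sum over $i$
and use (\ref{rule}), all of whose terms are non-negative.
\end{proof}

For an exact request, the conditional mean of $\sum_i\beta_{ik}\eta_k^2$ is
the posterior susceptibility $\sum_i{\rm Cov}(x_i,x_{v_k}|\F_{k-1})$. So
(\ref{rule}) says that $sN$ requested pixels have average susceptibility at
most $1/s$, however they are chosen.

\subsection{Weighted votes}

The next lemma gives lower bounds on the overlap. A ratio $0/0$ is read as
$0$.

\begin{lemma}
\label{vote}
Consider a prior (\ref{prior}), a pixel $i$ and fixed weights $w_v\ge0$.

(a) If all pixels with $w_v>0$ are observed, then
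\begin{equation}
\E|m_i|\ge\frac{\sum_vw_vG_{iv}}
{2\big(\sum_{u,v}w_uw_vG_{uv}\big)^{1/2}} .
\end{equation}

(b) If a random sample of density $\rho$ is observed, then
\begin{equation}
\E|m_i|\ge\frac{\rho\sum_vw_vG_{iv}}{2\,(2w_{\max}^2+2\bar Q)^{1/2}},
\qquad \bar Q=\rho\sum_vw_v^2+\rho^2\sum_{u,v}w_uw_vG_{uv}.
\end{equation}
\end{lemma}

\begin{proof}
(a) Put $f=\sum_vw_vx_v$ and normalize the weights so that $\la f^2\ra=1$.
By (A2), $0\le\la x_if^{2k+1}\ra\le(2k+1)!!\,\la x_if\ra$. Expand the sine
and drop the positive terms after the first. For $\gamma>0$ this gives
\begin{equation}
\E|m_i|\ge\la x_i\sin(\gamma f)\ra
\ge\gamma\la x_if\ra\Big[1-\sum_{k\ {\rm odd}}\frac{(\gamma^2/2)^k}{k!}\Big]
=\gamma\,[1-\sinh(\gamma^2/2)]\,\la x_if\ra .
\end{equation}
At $\gamma=4/5$ the coefficient exceeds $1/2$.

(b) Apply (a) for fixed $\nu$ with the weights $w_v\nu_v$. We get
$\E|m_i|\ge\frac12\E[\ell Q^{-1/2}]$, where $\ell=\sum_vw_v\nu_vG_{iv}$ and
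$Q=\sum_{u,v}w_uw_v\nu_u\nu_vG_{uv}$. Note that $\E Q\le\bar Q$. Let
$Q_v\le Q$ be the value of $Q$ with $\nu_v$ set to zero. It is independent of
$\nu_v$, and $Q\le2w_v^2+2Q_v$. Hence
$\E[Q|\nu_v=1]\le2w_{\max}^2+2\bar Q$, which gives
$\E[\ell Q]\le(2w_{\max}^2+2\bar Q)\,\E\ell$. H\"older's inequality
$(\E\ell)^3\le(\E[\ell Q^{-1/2}])^2\,\E[\ell Q]$ completes the proof.
\end{proof}

\subsection{The overlap}

\begin{theorem}
\label{th2}
Consider any homogeneous prior (\ref{prior}), any noise level and any budget
$0<\rho\le1$. Let $\omega$ be the overlap obtained from a random sample of
density $\rho$ alone, without $\y$. Then
\begin{equation}
\Ov_\R\le\Ov_*\le\Ov_\R+9\,\omega\le10\,\Ov_\R .
\end{equation}
\end{theorem}

\begin{proof}
Only the middle inequality needs proof. For each $i$ rank the pixels $v$ by
decreasing $G_{iv}$, breaking ties arbitrarily. By homogeneity the ranked
values $G_1\ge G_2\ge\dots$ do not depend on $i$. Put $G_j=0$ for $j>N$. Let
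$n=\lceil1/\rho\rceil$, so that $1\le\rho n\le2$. Call the first $n$ pixels
\emph{near} to $i$, and the others \emph{far} from $i$. Put $w_j=0$ for
$j\le n$ and $w_j=(G_j-\delta)_+$ for $j>n$, where $\delta\ge0$ is the
smallest number for which $\rho\sum_jw_j\le1$. Either $\delta=0$ or
$\rho\sum_jw_j=1$. Define
\begin{equation}
A=\rho\sum_{j\le n}G_j,\qquad
S=\rho\sum_jw_jG_j=\rho\sum_jw_j^2+\delta ,
\end{equation}
and note that $w_{\max}\le G_n\le A$.

\emph{Upper bound for any strategy.} Take $\F_0$ as in the proof of Theorem
\ref{th1}(a), with $\rho_i\equiv\rho$. Split $\Delta_i$ according to whether
the requested pixel is near to $i$ or far from it. By Lemma \ref{resp} and
(\ref{fair}), the near part has mean absolute value at most $A$. By Lemma
\ref{sumrule}, the second moment of the far part, averaged over $i$, is at
most $2\delta+\rho\sum_jw_j^2\le2S$. Therefore
\begin{equation}
\Ov_*\le\Ov_\R+A+\sqrt{2S}.
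\label{up}
\end{equation}

\emph{The random sample recovers $A$.} Estimate $x_i$ by the sampled pixel of
smallest rank, and by $0$ if there is none. Chebyshev's inequality for two
decreasing sequences gives
\begin{equation}
\omega\ge\sum_{j\le n}\rho(1-\rho)^{j-1}G_j
\ge A\,\frac{1-(1-\rho)^n}{\rho n}\ge A\,\frac{1-e^{-2}}2\ge\frac37A .
\label{near}
\end{equation}

\emph{The random sample recovers $\sqrt S$.} Give each pixel $v$ the weight
$w_v$ that belongs to its rank with respect to $i$. Fix $v$ and consider
$\rho\sum_uw_uG_{uv}$. The pixels $u$ near to $v$ contribute at most
$w_{\max}A\le A^2$. For the pixels far from $v$ use
$G_{uv}\le\delta+(G_{uv}-\delta)_+$. The numbers $(G_{uv}-\delta)_+$ are
again the $w_j$ with $j>n$. By the Cauchy--Schwarz inequality, these pixels
contribute at most $\delta+\rho\sum_jw_j^2=S$. Since $\rho\sum_vw_v\le1$, we
get $\bar Q\le2S+A^2$. Lemma \ref{vote}(b) now gives
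\begin{equation}
\omega\ge\frac{S}{4\sqrt{S+A^2}} .
\end{equation}
Together with (\ref{near}), this shows that $\sigma=S/\omega^2$ satisfies
$\sigma^2\le16\,(\sigma+49/9)$, so $\sigma<21$. Hence
$A+\sqrt{2S}\le(7/3+\sqrt{42})\,\omega<9\,\omega$, and (\ref{up}) finishes
the proof.
\end{proof}

\section{Results for lattices of any dimension}
\label{lat}

\subsection{The optimal quadratic overlap}

We now take the nearest-neighbour model with coupling $J$ on a periodic cubic
lattice of dimension $d\ge2$. Its critical coupling is $J_c$. The limit
$N\to\infty$ is taken at fixed parameters, after optimizing over strategies.
Upper bounds refer to the upper limit, and lower bounds to the lower limit.
The positive constants $c,C$ depend only on $d$, and $a\asymp b$ means
$cb\le a\le Cb$.

Let $G(v)=\la x_0x_v\ra$ be the infinite-volume two-point function, $|v|$ the
maximum norm, and $\Lambda_r=\{v:|v|\le r\}$. Let $M_r$ be the mean of $x_0$
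when all pixels outside $\Lambda_r$ are set to $+1$. By monotonicity and
$h_f\ge0$, any values outside $\Lambda_r$ give $x_0$ a conditional mean of
modulus at most $M_r$. Define
\begin{equation}
t=\rho+\theta^2,\qquad \chi_r=\sum_{v\in\Lambda_r}G(v),\qquad
B_r=\sum_{v\in\Lambda_r}G(v)^2,\qquad
L(t)=\min\{r\ge1:\ t\chi_r\ge1\},
\end{equation}
with $L(t)=\infty$ if there is no such $r$. The length $L(t)$ is the size of
the smallest block whose magnetization can be resolved from the data.

\begin{theorem}
\label{th3}
Let $d\ge2$, $0\le J\le J_c$, $h_f=0$ and $0<t\le1$. Then in the limit
$N\to\infty$
\begin{equation}
q_*\asymp q_\R\asymp t\,B_{L(t)} .
\end{equation}
This order is attained by a linear filter applied either to $\y$ or to the
random sample.
\end{theorem}

At $J=J_c$ the theorem gives $q_*\asymp t^{1/7}$ for $d=2$, by (A6). For
$d\ge5$ it gives $q_*\asymp t$, since (A5) and (\ref{mms}) below imply
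$G(v)\le C|v|^{2-d}$. For $d=3$ the formula holds as it stands. If one
assumes in addition that $G(v)\asymp|v|^{-1-\eta}$ with $\eta<1/2$, it
becomes $q_*\asymp t^{(1+\eta)/(2-\eta)}$.

\subsection{Proof of Theorem \ref{th3}}

\subsubsection{Regularity of the two-point function}

Rounding $v/d$ towards zero maps $\Lambda_{dr}$ into $\Lambda_r$ with bounded
multiplicity. Hence (A4) gives
\begin{equation}
\chi_{dr}\le C\chi_r,\qquad B_{dr}\le CB_r,\qquad
G(v)\le\frac{\chi_r}{|\Lambda_r|}\ \ (|v|\ge dr),\qquad
G(v)\le\frac{C\chi_{|v|}}{|v|^d}\ \ (v\ne0).
\label{mms}
\end{equation}
The first bound and the minimality of $L(s)$ give $s\chi_{L(s)}\le C$ for all
$0<s\le1$. We claim that
\begin{equation}
B_{L(2^{-k}t)}\le C\,2^{6k/7}B_{L(t)},\qquad k\ge0 .
\label{reg}
\end{equation}
Put $L=L(t)$ and $L'=L(2^{-k}t)$. We may assume $L<\infty$. Then
$t\chi_L\ge1$, so $\chi_{L'}\le C2^k\chi_L$.

For $d=2$, (A6) gives $\chi_r\asymp\min(r,\xi)^{7/4}$ and
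$B_r\asymp\min(r,\xi)^{3/2}$. Thus $B_r\asymp\chi_r^{6/7}$, which proves
(\ref{reg}). For $d\ge3$ and $J\le J_c/2$ we have $1\le B_r\le C$ by (A3).
For $d\ge3$ and $J\ge J_c/2$, (A5) gives, for $L<r\le L'$,
\begin{equation}
\chi_r\le C\chi_L\min\{(r/L)^2,\,2^k\}\le C\chi_L\,(r/L)^{4/3}\,2^{k/3}.
\end{equation}
Since $d>8/3$, the last bound in (\ref{mms}) yields
\begin{equation}
B_{L'}-B_L\le C\sum_{L<r\le L'}\frac{\chi_r^2}{r^{d+1}}
\le C\,2^{2k/3}\,\frac{\chi_L^2}{L^d}\le C\,2^{2k/3}B_L .
\end{equation}
The final step is the Cauchy--Schwarz inequality
$\chi_L^2\le|\Lambda_L|B_L$. This proves (\ref{reg}).

\subsubsection{Upper bound}

Let $\Psi(s)$ be the upper limit, as $N\to\infty$, of
$\min_{\delta\ge0}[2\delta+s\sum_v(G_{0v}-\delta)_+^2]$. On the periodic
lattice $G_{0v}\le M_r$ for $v\notin\Lambda_r$, and $M_r\to0$ by (A3). So for
fixed $\delta>0$ only a fixed box contributes to the sum, and
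\begin{equation}
\Psi(s)\le2\delta+s\sum_{v\in\mathbb Z^d}(G(v)-\delta)_+^2 .
\end{equation}
If $L=L(s)$ is infinite, let $\delta\to0$. Otherwise take
$\delta=\chi_L/|\Lambda_L|\le B_L/\chi_L\le sB_L$. By (\ref{mms}) the sum is
then at most $B_{dL}\le CB_L$. In both cases
\begin{equation}
\Psi(s)\le CsB_{L(s)} .
\label{psi}
\end{equation}

Let $U(s)$ be the upper limit of the quadratic overlap given by a random
sample of density $s$ alone. Reveal such a sample with $s=t$, then read $\y$
pixel by pixel, and then run the strategy. All loads are at most
$\theta^2+\rho=t$. Lemma \ref{sumrule}, with every $D_i$ equal to the whole
image, gives
\begin{equation}
q_*\le U(t)+\Psi(t).
\end{equation}
A sample of density $s$ is obtained from one of density $s/2$ by adding each
missing pixel independently with probability $s/(2-s)$. The load of these
additions is at most $s/2$, so the same lemma gives
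$U(s)\le U(s/2)+\Psi(s/2)$. Revealing all pixels outside $\Lambda_r$ shows
that $U(s)\le s|\Lambda_r|+M_r^2$ for every $r$. Hence $U(s)\to0$ as $s\to0$.
Iterating, and using (\ref{psi}) and (\ref{reg}), we find
\begin{equation}
q_*\le\sum_{k\ge0}\Psi(2^{-k}t)\le C\,tB_{L(t)}\sum_{k\ge0}2^{-k/7}.
\end{equation}

\subsubsection{Lower bound}

Let $s=\max(\rho,\theta^2)\ge t/2$. Put $z_v=\nu_vx_v$ if $s=\rho$, and
$z_v=\theta y_v$ otherwise. Given $\x$, the $z_v$ are independent with mean
$sx_v$ and second moment $s$. For finite $r\le L(t)$ consider the filter
$f=\sum_{v\in\Lambda_r}G(v)z_v$. In the limit $N\to\infty$ we have
$\E\,x_0f=sB_r$ and
\begin{equation}
\E f^2\le sB_r+s^2\sum_{u,v\in\Lambda_r}G(u)G(v)G(u-v)
\le sB_r+s^2\chi_rB_{2r}\le CsB_r .
\end{equation}
Here we applied the Cauchy--Schwarz inequality to the sum over $u$, and then
used (\ref{mms}) and $s\chi_r\le C$. Therefore
$q_\R\ge(\E\,x_0f)^2/\E f^2\ge ctB_r$. Taking $r=L(t)$, or $r\to\infty$ if
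$L(t)=\infty$, completes the proof. \qed

\section{The square lattice with external magnetic field}
\label{sq}

For $d=2$ we can find the order of the overlap $\Ov_*$ itself on both sides
of $J_c=\frac12\ln(1+\sqrt2)$. Put $\xi=1/|J-J_c|$.

\begin{theorem}
\label{th4}
Let $d=2$ and $0<t=\rho+\theta^2\le1$, and let $N\to\infty$.

(a) For $J_c\le J\le J_c+1$ and $0\le h_f\le1$,
\begin{equation}
\Ov_*\asymp\Ov_\R\asymp t^{1/14}+(J-J_c)^{1/8}+h_f^{1/15}.
\label{law}
\end{equation}

(b) For $0\le J<J_c$ and $h_f=0$,
\begin{equation}
\Ov_*\asymp\Ov_\R\asymp
\begin{cases}
t^{1/14}, & t\ge\xi^{-7/4},\\
\theta\,\xi^{3/4}+\min\{\rho\,\xi^{7/4},\ \rho^{1/2}\xi^{3/4}\},
& t<\xi^{-7/4}.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
We begin with two general bounds. The pair $(\x,\y)$ is itself a ferromagnet
of the form (\ref{prior}), in which $y_v$ is attached to $x_v$ by the
coupling $h$. Apply Lemma \ref{vote}(a) to the $y_v$ with $v\in\Lambda_r$,
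and Lemma \ref{vote}(b) to the sampled $x_v$ with $v\in\Lambda_r$, both with
unit weights. This gives
\begin{equation}
\Ov_\R\ge c\max\left\{\frac{\theta\chi_r}{r\sqrt{1+\theta^2\chi_{2r}}},\
\frac{\rho\chi_r}{\sqrt{1+\rho r^2(1+\rho\chi_{2r})}}\right\}.
\label{box}
\end{equation}
For an upper bound, fix a pixel and call it $0$. Let $\F_0$ reveal all pixels
outside $\Lambda_r$, then read $\y$, and then run the strategy. We have
$|m_0^0|\le M_r$, and only measurements inside $\Lambda_r$ change the
posterior. Use Lemma \ref{resp} to bound the contribution of $\y$ in $L^2$,
and that of the requests in $L^1$ or $L^2$. By (\ref{fair}), the result is
the same for every pixel:
\begin{equation}
\Ov_*\le M_r+\theta\sqrt{B_r}+\min\{\rho\chi_r,\ \sqrt{\rho B_r}\}.
\label{wall}
\end{equation}

(a) Put $\zeta=\min(\xi,h_f^{-8/15})$ and $R=\min(\zeta,t^{-4/7})\ge1$. The
right-hand side of (\ref{law}) is comparable to $R^{-1/8}$. We first show
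that
\begin{equation}
M_r\le Cr^{-1/8}\quad(1\le r\le\zeta),\qquad
G(v)\asymp\min(|v|,\zeta)^{-1/4}\quad(v\ne0).
\label{near2}
\end{equation}
Conditioning on the pixels outside two separated boxes gives $G(v)\le M_r^2$
for $|v|\ge2r+2$. At $h_f=0$, this and (A7) give both upper bounds in
(\ref{near2}). In particular, the zero-field value of $\chi_r$ is at most
$Cr^{7/4}$ for $r\le\xi$. The derivative of $M_r$ with respect to $h_f$ is a
sum of covariances, and by (A1) it is at most this zero-field $\chi_r$. Thus
$M_r\le Cr^{-1/8}+Ch_fr^{7/4}\le Cr^{-1/8}$ for $r\le\zeta$. The upper bound
on $G$ follows as before.

For the lower bound on $G$, use its monotonicity in $J$ and $h_f$. By (A6) at
$(J_c,0)$, $G(v)\ge c|v|^{-1/4}$. By (A7) at $(J,0)$ and at $(J_c,h_f)$,
$G(v)\ge c\xi^{-1/4}$ and $G(v)\ge ch_f^{2/15}$. This proves (\ref{near2}).

Now take $r=\lfloor R\rfloor$ in (\ref{wall}). Since $B_r\le Cr^{3/2}$ and
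$t\le r^{-7/4}$, we get $\Ov_*\le CR^{-1/8}$.

By (\ref{near2}), $\chi_r\asymp\chi_{2r}\asymp r^2\min(r,\zeta)^{-1/4}$. So
$r=L(t)$ is finite, and it satisfies $t\chi_r\asymp1$, $tr^2\ge c$ and
$r\le Ct^{-4/7}$. One of $\theta^2$ and $\rho$ is at least $t/2$. The
corresponding term of (\ref{box}) gives
\begin{equation}
\Ov_\R\ge\frac{c}{\sqrt{tr^2}}\asymp\frac{\sqrt{\chi_r}}r
\asymp\min(r,\zeta)^{-1/8}\ge cR^{-1/8}.
\end{equation}

(b) By (A6), $\chi_r\asymp\min(r,\xi)^{7/4}$ and
$B_r\asymp\min(r,\xi)^{3/2}$. Theorem \ref{th3} gives $q_*\le Ct^{1/7}$, so
$\Ov_*\le Ct^{1/14}$. Letting $r\to\infty$ in (\ref{wall}) gives the upper
bound in the second case.

For the lower bounds take $r=\lfloor\min(t^{-4/7},\xi)\rfloor$. Then
$t\chi_{2r}\le C$, and (\ref{box}) gives
\begin{equation}
\Ov_\R\ge c\big[\theta r^{3/4}
+\min\{\rho r^{7/4},\ \rho^{1/2}r^{3/4}\}\big].
\end{equation}
If $t<\xi^{-7/4}$, then $r\asymp\xi$ and this is the claim. Otherwise
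$r\asymp t^{-4/7}$, and $\max(\theta^2,\rho)\ge t/2$ shows that the
right-hand side is at least $ct^{1/14}$.
\end{proof}

At $J=J_c$ and $h_f=0$ the overlap without supervising is thus of order
$(1-2\epsilon)^{1/7}$. This is the value suggested by dimensional analysis
with spin dimension $1/8$, and it should be compared with $1-2\epsilon$ in
the critical mean-field model \cite{xie}. Supervising changes this order only
when $\rho\gg(1-2\epsilon)^2$. The overlap is then of order $\rho^{1/14}$,
for the optimal strategy and for random supervising alike. For small $\rho$
this is much larger than $\rho$, so the same law holds if the requested
pixels are left out of the overlap.

\section{Summary}

We compared arbitrary sequential supervising of a ferromagnetic Ising image
with random supervising at the same budget. In homogeneous models the gain is
at most a factor $3$ in the quadratic overlap and a factor $10$ in the
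overlap. These bounds require neither sub-modularity nor decay of
correlations. They rest on the sum rule (\ref{rule}) and its spectral form
(\ref{key}). The same method gives the order of the optimal quadratic overlap
on $\mathbb Z^d$ for $J\le J_c$ in zero field. On the square lattice it gives
the scaling law (\ref{law}).

The bounds are multiplicative in the overlap, so they are informative when
the noise is strong and the budget is small. They do not bound the ratio of
the errors $1-\Ov$ when the overlap is close to one. In particular, they are
consistent with the gains found numerically in \cite{xie}. We have not found
the exactly optimal strategy or the best constants. Two further questions are
not settled here. One is whether, on an arbitrary inhomogeneous graph, a
fixed set of pixels is always optimal up to a universal factor for the
unweighted overlap. The other is whether Theorem \ref{th3} extends to $J>J_c$
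for $d\ge3$.

\appendix
\section*{Appendix: Known results used in the proofs}

We use the FKG and Griffiths inequalities freely \cite{fv}. We also use the
standard fact that two-point functions on periodic lattices converge to
$G(v)$ in the cases considered. For $J\le J_c$ or $h_f>0$ the Gibbs state is
unique. For $d=2$, $J>J_c$ and $h_f=0$, the free and plus states have the
same two-point function, and the periodic one lies between their
finite-volume versions.

\medskip\noindent
(A1) Consider non-negative pair couplings and arbitrary fields in
$[-\infty,\infty]$, finite at $v$. Then
\begin{equation}
0\le\tfrac12\big(\E[x_i|x_v=1]-\E[x_i|x_v=-1]\big)\le\la x_ix_v\ra_0 ,
\end{equation}
where $\la\cdot\ra_0$ has the same couplings and no fields. In particular,
${\rm Cov}(x_i,x_v)\le\la x_ix_v\ra_0$. The lower bound is the FKG
inequality. The upper bound is Theorem 1.1 of \cite{dss}, applied with an
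infinite field increment at $v$.

\medskip\noindent
(A2) For the prior (\ref{prior}) and any pixels $i_1,\dots,i_{2k}$, not
necessarily distinct,
\begin{equation}
0\le\la x_{i_1}\cdots x_{i_{2k}}\ra
\le\sum_{\rm pairings}\ \prod_{{\rm pairs}\ (a,b)}G_{i_ai_b}.
\end{equation}
In zero field the upper bound is Newman's Gaussian inequality \cite{newman}.
Non-negative fields can be replaced by couplings to one extra spin, which
does not change moments of even order.

\medskip\noindent
The remaining facts concern the nearest-neighbour model on $\mathbb Z^d$,
with $h_f=0$ unless stated otherwise.

\medskip\noindent
(A3) For $J<J_c$, $\chi_\infty<\infty$ \cite{abf}. For $d\ge2$ and
$J\le J_c$, $M_r\to0$ as $r\to\infty$ \cite{mw,ads}.

\medskip\noindent
(A4) $G(v)\le G(u)$ whenever $|v|\ge d|u|$. This follows from the inequalities
of Messager and Miracle-Sol\'e \cite{mms}; see section 5 of \cite{adc}.

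\medskip\noindent
(A5) For $d\ge3$, $J_c/2\le J\le J_c$ and $1\le\ell\le r$,
$\chi_r/r^2\le C\chi_\ell/\ell^2$. This is the sliding-scale infrared bound
of Aizenman and Duminil-Copin \cite{adc}.

\medskip\noindent
(A6) Let $d=2$, $J\le J_c$ and $\xi=1/|J-J_c|$. Then
$G(v)\le C|v|^{-1/4}e^{-c|v|/\xi}$ for $v\ne0$, and $G(v)\ge c|v|^{-1/4}$ for
$1\le|v|\le\xi$.

\medskip\noindent
(A7) Let $d=2$ and $J_c\le J\le J_c+1$. Then $M_r\le Cr^{-1/8}$ for
$1\le r\le\xi$. Also $G(v)\ge c\,\xi^{-1/4}$ for all $v$, since $G$ is at
least the square of the spontaneous magnetization. At $J=J_c$ and
$0<h_f\le1$, $G(v)\ge\la x_0\ra^2\ge ch_f^{2/15}$ \cite{cgn}.

\medskip\noindent
The zero-field statements in (A6) and (A7) combine the exact solution
\cite{mw} with the near-critical estimates for the planar random-cluster
model \cite{dgp,dm}.

\end{document}
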